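# Strong Duality for Information Design in Almost Every Concave Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** A designer sends private signals to the players of a smooth concave game. Actions are one-dimensional, and the state affects every player's marginal payoff. We prove that, for almost every choice of the players' linear and quadratic action costs, strong duality holds for all full-support priors and all Lipschitz objectives, with Lipschitz state prices and bounded obedience multipliers. The sign and strength of strategic interaction and the number of equilibria are unrestricted. Neither the exceptional null set nor the dependence on the state can be removed.

As a consequence, approximately obedient outcomes lie proportionally close to exact ones, and Bayes correlated equilibria vary in a locally Lipschitz way with the prior. If the state has a density in dimension two or more, then for a generic objective the optimal outcome is unique and deterministic, whatever the number of players.

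## 1 Introduction

Bergemann and Morris (2016) identify the outcomes that a designer can induce in a game with its Bayes correlated equilibria. Information design is therefore a linear program. With a continuum of actions, a leading way to solve it is to exhibit dual variables that certify a candidate (Smolin and Yamashita, 2022). This method works only if a certificate exists.

For a single receiver, Dworczak and Kolotilin (2024, henceforth DK) prove existence whenever the objective is Lipschitz in the posterior belief. They regard private communication with interacting receivers as the main case their analysis omits. Citing the concave games of Smolin and Yamashita, they leave strong duality in games as an open problem.

Interaction creates a new obstacle. A single receiver who is almost obedient can be made obedient by a small change in her action. In a game, this change disturbs her opponents, whose adjustments disturb her in turn, and the disturbances can grow. The usual interior-point condition does not help in general: obedience imposes a continuum of equalities, and some actions cannot be induced at all.

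This paper resolves the problem for generic concave games with one-dimensional actions (Section 3). We fix arbitrary smooth payoffs, concave in own action, with state-dependent marginals. We then subtract a linear-quadratic cost from each player's payoff. Strong duality holds outside a Lebesgue null set of cost coefficients, and this set depends on neither the prior nor the objective. We also give a finite-dimensional sufficient condition that can be checked in a given game.

Bounded multipliers have structural consequences (Section 4). They can be computed from a linear system attached to the optimal outcome. They also imply that, when the state is multi-dimensional, the designer generically does not randomize. In a Cournot market with enough firms, strong duality holds if and only if demand is uncertain (Section 5).

Earlier existence results cover finite games (Galperti and Perego, 2018), one receiver (DK; Kolotilin, Corrao, and Wolitzky, 2025), and receivers who do not interact (Arieli, Babichenko, and Sandomirskiy, 2024). Linear-quadratic-Gaussian models admit a finite-dimensional dual (Miyashita and Ui, 2023). We compare our results with these papers as they arise.

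## 2 Model

The state lies in a compact metric space $(\Omega,\rho)$. Player $i\in\{1,\dots,n\}$ chooses $a_i\in[0,1]$, and $A=[0,1]^n$. We write $|\cdot|$ for the $\ell^1$ norm and give $A\times\Omega$ the metric $|a-a'|+\rho(\omega,\omega')$. The Kantorovich–Rubinstein distance between probability measures is denoted by $W$.

Player $i$'s payoff is
$$u_i(a,\omega)-k_ia_i-\tfrac12 s_ia_i^2,\qquad \theta=(k,s)\in\Theta:=\mathbb R^n\times(0,\infty)^n .$$
Let $\partial_i=\partial/\partial a_i$ and $f_i=\partial_iu_i$. Her marginal payoff is
$$F_i(a,\omega)=f_i(a,\omega)-k_i-s_ia_i .$$
We maintain two assumptions.

**Assumption 1.** Each $f_i$ is Lipschitz, the derivatives $\partial_jf_i$ exist and are continuous on $A\times\Omega$, and $\partial_if_i\le0$.

**Assumption 2.** For each $i$ and $a$, the function $f_i(a,\cdot)$ is not constant.

Any smooth game with negative own second derivatives can be written so that Assumption 1 holds. Assumption 2 allows a common state, even a binary one, with an arbitrarily small effect on payoffs.

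An *outcome* is a measure $\pi\in\Delta(A\times\Omega)$, with state marginal $\pi_\Omega$. Let $\mathcal N(0)=(-\infty,0]$, $\mathcal N(1)=[0,\infty)$, and $\mathcal N(b)=\{0\}$ for $0<b<1$. The *obedience error* of $\pi$ is
$$e(\pi)=\sum_i\mathbb E_\pi\operatorname{dist}\big(\mathbb E_\pi[F_i\mid a_i],\,\mathcal N(a_i)\big).$$
By concavity, the set of Bayes correlated equilibria under the prior $\mu$ is
$$\mathrm{BCE}(\mu)=\{\pi:\ \pi_\Omega=\mu,\ e(\pi)=0\}.$$
This set contains the Nash equilibria under no information. It is convex and compact, because $e(\pi)=0$ is equivalent to $\int(b(a_i)-a_i)F_i\,d\pi\le0$ for all $i$ and all continuous $b:[0,1]\to[0,1]$.

Given a Lipschitz objective $v:A\times\Omega\to\mathbb R$, the designer's problem is
$$\text{maximize }\int v\,d\pi\quad\text{subject to }\pi\in\mathrm{BCE}(\mu).\tag{P}$$
The dual variables are a Lipschitz *price* $p:\Omega\to\mathbb R$ and bounded Borel *multipliers* $q_i:[0,1]\to\mathbb R$ with $q_i(0)\le0\le q_i(1)$. Writing $q(a)=(q_i(a_i))_i$, the dual problem is
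$$\text{minimize }\int p\,d\mu\quad\text{subject to }\ p(\omega)\ge v(a,\omega)+q(a)\cdot F(a,\omega)\ \text{ on }A\times\Omega.\tag{D}$$

Here $p(\omega)$ is the shadow value of state $\omega$, and $q_i(a_i)$ is the shadow value of strengthening player $i$'s incentive at the recommendation $a_i$. Since signals are private, $q_i$ may depend on $a_i$ alone.

## 3 Duality

Integrating the constraint in (D) shows that every feasible pair with $|q_i|\le K$, and every outcome $\pi$, satisfy
$$\int v\,d\pi\le\int p\,d\pi_\Omega+K\,e(\pi).\tag{1}$$
With $e(\pi)=0$, this is weak duality. *Strong duality* means that (P) and (D) have solutions and equal values.

### 3.1 The main result

We establish a uniform version of strong duality. Say that $\theta$ has **property (S)** if every full-support prior $\mu_0$ has a neighborhood $U$ and a constant $K$ with the following property. For every $\mu\in U$ and every $L$-Lipschitz $v$, strong duality holds with a dual solution such that $|q_i|\le KL$ and $p$ is $KL$-Lipschitz.

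**Theorem 1 (Generic strong duality).** *Lebesgue-almost every $\theta\in\Theta$ has property (S).*

*Proof.* Appendices A.1–A.5 give the argument. ∎

**Corollary 1 (Certificates).** *Suppose that $\theta$ has property (S) and $\mu$ has full support. Then (D) has a solution. For any solution $(p,q)$, an outcome $\pi\in\mathrm{BCE}(\mu)$ is optimal if and only if, $\pi$-almost surely,*
$$p(\omega)=v(a,\omega)+q(a)\cdot F(a,\omega)\quad\text{and}\quad q_i(a_i)\,\mathbb E_\pi[F_i\mid a_i]=0\ \text{ for all }i .$$

*Proof.* These are the conditions for equality in (1). ∎

Problem (D) is the dual used by Smolin and Yamashita (2022), adapted to corner actions. Corollary 1 says that, in almost every game, their method can certify every optimum.

For $n=1$, dual attainment is known without an exceptional set; see Dworczak and Martini (2019), Dizdar and Kováč (2020), DK, and Lemmas 1 and 2 of Kolotilin, Corrao, and Wolitzky (2025). Proposition 1 of Arieli, Babichenko, and Sandomirskiy (2024) allows several receivers, but it assumes finitely many states and an objective that depends only on the state and first-order beliefs. Once receivers interact, an exceptional set is unavoidable.

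**Example 1.** Let $n=2$, $\Omega=[-1,0]$, and $F_i=\omega+g(a_j)-a_i$, where $g(b)=b-(b-\frac12)^2$. Take any full-support prior.

The function $g$ is increasing on $[0,1]$, and $g(b)<b$ for $b>\frac12$. If the highest action in the support of an obedient outcome exceeded $\frac12$, recommendations near it would have $F_i<0$, which is impossible. So the objective $v=\sum_i(a_i-\frac12)^+$ has value zero.

Every feasible price is nonnegative, by (1) applied to a Nash equilibrium at each state. Strong duality would therefore force $p\equiv0$. At $a_1=a_2=\frac12+t$ and $\omega=0$, the dual constraint then reads $2t\le(q_1+q_2)t^2$. No bounded multipliers satisfy this for all small $t>0$. ∎

Section 5 shows that, without Assumption 2, strong duality can fail on an open set of parameters.

### 3.2 Tight boxes and the idea of the proof

We first remove the corners. Let $[x]$ be the point of $A$ nearest to $x\in\mathbb R^n$, and extend the primitives by
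$$F_i(x,\omega)=f_i([x],\omega)-k_i-s_ix_i,\qquad v(x,\omega)=v([x],\omega).$$
The extended $F$ is Lipschitz, and $F_i$ is strictly decreasing in $x_i$. The derivative $\partial_iF$ exists and is continuous wherever $x_i\notin\{0,1\}$.

A *face* is a pair $\alpha=(i,\tau)$ with $\tau=\pm1$. For any $n$-vector $y$, write $y_\alpha=\tau y_i$. This defines $x_\alpha$, $F_\alpha$, $q_\alpha$, and so on.

A *box* $Z$ is a product of nondegenerate compact intervals $Z^i$. We identify it with the vector $(Z_\alpha)\in\mathbb R^{2n}$ for which
$$Z=\{x:\ x_\alpha\le Z_\alpha\text{ for all }\alpha\}.$$
The strongest incentive to leave $Z$ through the face $\alpha=(i,\tau)$ is
$$\Phi_\alpha(Z)=\max\{F_\alpha(x,\omega):\ x\in Z,\ x_\alpha=Z_\alpha,\ \omega\in\Omega\}=\varphi_\alpha(Z)-k_\alpha-s_iZ_\alpha .\tag{2}$$
The function $\varphi_\alpha$ is independent of $\theta$, Lipschitz, and nondecreasing in $Z_\beta$ for $\beta\ne\alpha$.

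Call $Z$ *tight* if $\Phi(Z)=0$. A tight box coincides with the set of best replies to beliefs on $Z\times\Omega$, as in Basu and Weibull (1991).

The proof has four parts.

1. We construct a tight box $Z$ that contains all obedient play. It grows monotonically as costs become flatter, so it almost always grows at a finite rate. A finite rate forces the Jacobian $D\Phi(Z)$ to be stable.
2. We restrict play to $Z$ and replace obedience by a large penalty. A fixed-point argument finds one action profile at which the multipliers stay bounded. The bound then spreads through the interior of $Z$.
3. Multipliers that diverge at the faces of $Z$ would produce a vector that contradicts stability. Hence a finite penalty enforces obedience exactly.
4. Stability also yields a barrier, which extends the multipliers beyond $Z$.

Obtaining estimates for almost every parameter from monotonicity is an idea of Struwe (1988). Recovering parameters from equilibrium objects follows Debreu (1970) and Harsanyi (1973). The separation step in part 4 is in the spirit of Hart and Schmeidler (1989). From DK we borrow the selection of multipliers of least magnitude.

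The proof also gives a test for a specific game.

**Proposition 1.** *Suppose that $\theta$ has exactly one tight box, that no endpoint of this box equals $0$ or $1$, and that $\Phi$ is differentiable there with a nonsingular Jacobian. Then $\theta$ has property (S).*

*Proof.* Lemma 3 shows that such a $\theta$ is regular in the sense of Appendix A.2. Appendices A.2–A.5 prove (S) for every regular $\theta$. ∎

### 3.3 Stability of Bayes correlated equilibria

Because $K$ does not depend on the objective, property (S) controls the whole equilibrium set.

**Theorem 2 (Error bound).** *Let $\theta$ have property (S), let $\mu_0$ have full support, and let $U$ and $K$ be as in (S). For every $\mu\in U$ and every outcome $\pi$,*
$$\min_{\pi'\in\mathrm{BCE}(\mu)}W(\pi,\pi')\le K\big(e(\pi)+W(\pi_\Omega,\mu)\big).$$
*In particular, $\mu\mapsto\mathrm{BCE}(\mu)$ is $K$-Lipschitz on $U$ in the Hausdorff distance.*

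*Proof.* For $1$-Lipschitz $v$, property (S) and (1) give
$$\min_{\pi'\in\mathrm{BCE}(\mu)}\int v\,d(\pi-\pi')\le K\big(e(\pi)+W(\pi_\Omega,\mu)\big).$$
Take the supremum over $v$. Since $\mathrm{BCE}(\mu)$ is compact and convex, the minimax theorem lets us exchange the supremum and the minimum. ∎

Theorem 2 is an infinite-dimensional analog of Hoffman's (1952) bound for linear inequalities. It makes the designer's value locally Lipschitz in the prior, a counterpart for games of DK's Theorem 4. It also covers misspecified payoffs. If marginal payoffs are perturbed by at most $\varepsilon$, every obedient outcome of the perturbed game lies within $nK\varepsilon$ of an equilibrium of the original game.

## 4 Structure of solutions

Throughout this section, $\theta$ has property (S) and the prior has full support.

### 4.1 Computing the multipliers

**Theorem 3.** *Suppose that the derivatives $\partial_iv$ exist and are continuous. Let $\pi$ solve (P), and let $p$ be an optimal price. There are multipliers $q$ such that $(p,q)$ solves (D) and, for each $i$ and $\pi$-almost every $a_i\in(0,1)$,*
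$$\mathbb E_\pi\Big[\partial_iv+\sum_jq_j(a_j)\,\partial_iF_j\ \Big|\ a_i\Big]=0.\tag{3}$$

*Proof.* Appendix A.6 gives the argument. ∎

Equation (3) is the equilibrium condition of a linear game played under the information structure $\pi$, with the original interaction matrix transposed. For one receiver it is the formula in Theorem 1 of Kolotilin, Corrao, and Wolitzky (2025). When $F=\omega-a$ and $v=v(a)$, it reduces to $q=v'$, as in DK's Theorem 6.

Suppose that the Jacobian of $F$ has a negative definite symmetric part and that $\pi$ uses interior actions. The difference $y$ of two solutions of (3) satisfies $\mathbb E_\pi\sum_{i,j}y_iy_j\partial_iF_j=0$, so $y=0$ almost surely. By Corollary 1, the optimal price is then unique.

### 4.2 Optimality of deterministic signals

An outcome is *deterministic* if $a=\chi(\omega)$ almost surely for some measurable $\chi$.

**Theorem 4.** *Let $\Omega\subset[0,1]^d$ with $d\ge2$, and let $\ell$ be an integer with $1\le\ell<d$. There is a dense $G_\delta$ set of objectives in $C^\ell(A\times[0,1]^d)$ with the following property. For every full-support prior with a Lebesgue density, (P) has a unique solution, and this solution is deterministic.*

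*Proof.* Appendix A.7 gives the argument. ∎

DK's Theorem 7 and Malamud and Schrimpf (2021) obtain deterministic solutions for public signals. Miyashita and Ui (2023) obtain noise-free solutions in Gaussian models. Theorem 4 covers private signals in nonlinear games, and the number of players may far exceed the dimension of the state.

The reason is a count. By Corollary 1, the designer randomizes only at states where $v+q\cdot F$ has several maximizers. The multipliers are functions of one variable, and there are too few such functions to create ties on a positive-volume set of multi-dimensional states. Comparisons of this kind go back to the work of Vitushkin and Kolmogorov on superpositions (see Kolmogorov and Tikhomirov, 1959). The count requires the multipliers to be bounded.

## 5 Application: Cournot oligopoly

Let $u_i=a_i(\omega-\sum_ja_j)$, and let all firms have the same cost coefficients $k$ and $s$. The prior has full support on a compact set $\Omega\subset\mathbb R$ with minimum $\underline\omega$ and maximum $\overline\omega$. Assume
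$$k<\underline\omega\le\overline\omega<k+2+s,$$
so that production is profitable and capacity never binds. In this section we allow $\underline\omega=\overline\omega$, which violates Assumption 2.

We consider markets large enough that best replies are not a contraction (compare Theocharis, 1960).

**Proposition 2.** *Let $n\ge3+s$. Strong duality holds for every Lipschitz objective if and only if $\underline\omega<\overline\omega$.*

*Proof.* Absorb $k$ into $\omega$, and put $m=2+s\le n-1$.

*If.* Let $\prod_i[l_i,h_i]$ be tight. Since $\overline\omega<m$, we have $h_i<1$. With $H_i=h_i^+$ and $L_i=l_i^+$, tightness gives
$$mH_i=\Big(\overline\omega-\sum_jL_j+L_i\Big)^+,\qquad mL_i=\Big(\underline\omega-\sum_jH_j+H_i\Big)^+ .$$
Given the two sums, this system is a contraction in $(H_i,L_i)$. Hence all firms share the same pair $(H,L)$.

If $L>0$, subtracting the equations gives $(m-n+1)(H-L)=\overline\omega-\underline\omega>0$, which is impossible. Thus $L=0$, and the only tight box is
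$$h_i=\overline\omega/m\in(0,1),\qquad l_i=\big(\underline\omega-(n-1)\overline\omega/m\big)/s<0 .$$
Near this box,
$$\Phi_{(i,+)}=\overline\omega-mh_i,\qquad \Phi_{(i,-)}=-\underline\omega+\sum_{j\ne i}h_j+sl_i .$$
This map is affine and nonsingular, so Proposition 1 applies.

*Only if.* With a single state, $F(a)=-R(a-a^*)$. Here $a^*$ is the interior Nash equilibrium, and $R$ is the positive definite matrix with diagonal entries $m$ and all other entries $1$. Obedience implies $\mathbb E[(a-a^*)\cdot F]\ge0$, so $a=a^*$ almost surely. Hence $v=|a-a^*|$ has value zero, and strong duality would give a bounded $q$ with
$$q(a^*+e^{-t}x)\cdot Rx\ge|x|$$
for every $x\in\mathbb R^n$ and all large $t$.

Average over $t\in[T,2T]$. Let $T\to\infty$ along a sequence for which the averages of $q_i(a_i^*\pm e^{-t})$ converge, to $y_i^\pm$ say. Because $q$ is bounded, shifting $t$ by a constant does not change these limits. For $x$ with no zero coordinate, we obtain
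$$\sum_iy_i^{\operatorname{sgn}x_i}(Rx)_i\ge|x|.$$
Add the same inequality for $-x$, and put $w_i=y_i^+-y_i^-$:
$$\sum_iw_i\operatorname{sgn}(x_i)(Rx)_i\ge2|x| .$$
Let $x$ tend to the $j$th unit vector, with $w_ix_i\le0$ for $i\ne j$. This gives $mw_j-\sum_{i\ne j}|w_i|\ge2$. Summing over $j$ yields $(m-n+1)|w|\ge2n$, a contradiction. ∎

If $n>3+s$, the second argument survives small asymmetric changes in costs. Under complete information, strong duality therefore fails on an open subset of $\Theta$, even though the correlated equilibrium is unique. In the symmetric market, any amount of demand uncertainty restores it.

## 6 Concluding remarks

**Richer action spaces.** The proof uses the fact that the boundary of an interval consists of two points, which makes stability a finite-dimensional condition. We do not know whether Theorem 1 extends to vector-valued actions or to payoffs that are not concave in own action. For one receiver or public signals, DK's results allow more general actions than ours.

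**The size of the multipliers.** The constant $K$ comes from a compactness argument and is not explicit. Estimating it in specific games would make Theorem 2 quantitative for computation and for empirical work based on Bayes correlated equilibrium.

## A Appendix: Proofs

Appendices A.1–A.4 concern the extended game on $\mathbb R^n$ from Section 3.2. All measures are finite and compactly supported. Strict inequalities between vectors hold in every coordinate. The number $\Lambda$ is a Lipschitz constant for all the $F_i$.

### A.1 Outward measures

Let $C$ be a box. A measure $\sigma$ on $\mathbb R^n\times\Omega$ is *outward off $C$* if there is $\kappa>0$ such that, for every face $\alpha=(i,\tau)$,
$$\mathbb E_\sigma[F_\alpha\mid x_i]\ge\kappa\quad\text{almost everywhere on }\{x_\alpha>C_\alpha\}.$$
Let $Z(C,\theta)$ be the smallest box that contains $C$ and the action supports of all such measures. It exists because $F_\alpha<0$ when $x_\alpha$ is large.

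An outward measure remains outward under a small change in $\theta$. Hence each coordinate of $Z(C,\cdot)$ is lower semicontinuous, and in particular Borel.

**Lemma 1.** *If a box $B$ lies in the interior of $Z(C,\theta)$, then every measure that is outward off $B$ is supported in $Z(C,\theta)\times\Omega$.*

*Proof.* Let $\pi$ be outward off $B$. Fix a face $\alpha=(i,\tau)$ with $B_\alpha>C_\alpha$. Since $B_\alpha<Z_\alpha(C,\theta)$, some measure $\sigma$, outward off $C$ with constant $\kappa$, gives positive mass to $\{x_\alpha>B_\alpha\}$. Let $\nu$ be the law of $(x_{-i},\omega)$ under $\sigma$ conditional on this event. As $F_\alpha$ decreases in $x_\alpha$,
$$\int F_\alpha(x_i,\cdot)\,d\nu\ge\kappa\quad\text{whenever }x_\alpha\le B_\alpha.\tag{4}$$

Let $\lambda$ be the $x_i$-marginal of $\pi$ restricted to $\{C_\alpha<x_\alpha\le B_\alpha\}$, and set $\sigma^\alpha=\lambda\otimes\nu+M\sigma$. Both summands satisfy player $i$'s outward inequalities off $C$. For $j\ne i$, the $x_j$-marginal of $\lambda\otimes\nu$ is at most a constant multiple of that of $\sigma$. Thus $\sigma^\alpha$ is outward off $C$ for large $M$, and its $x_i$-marginal dominates $\lambda$.

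Now consider $\pi+M'\sum_\alpha\sigma^\alpha$, where the sum runs over these faces. On $\{x_\alpha>\max(B_\alpha,C_\alpha)\}$, every summand satisfies the outward inequality. On $\{C_\alpha<x_\alpha\le B_\alpha\}$, only $\pi$ can fail it, and the conditional weight of $\pi$ there is at most $1/M'$. For large $M'$, the total measure is therefore outward off $C$. Its support contains that of $\pi$. ∎

**Lemma 2.** *If $\Phi(C)>0$, then $Z=Z(C,\theta)$ is tight and contains $C$ in its interior.*

*Proof.* Fix $\alpha=(i,\tau)$. There is a point $(x,\omega)$ with $F_\alpha>0$, with $x_\alpha$ slightly above $C_\alpha$, and with $x_j\in C^j$ for $j\ne i$. The point mass there is outward off $C$, so $Z_\alpha>C_\alpha$.

Outward measures give positive mass to $\{x_\alpha>Z_\alpha-\varepsilon\}$ for each $\varepsilon>0$. So $F_\alpha>0$ at points of $Z\times\Omega$ arbitrarily near the face $\alpha$, and $\Phi_\alpha(Z)\ge0$.

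If $\Phi_\alpha(Z)>0$, there is a point with $F_\alpha>0$, with $x_\alpha>Z_\alpha$, and with $x_j$ interior to $Z^j$ for $j\ne i$. The point mass there is outward off a box in the interior of $Z$. This contradicts Lemma 1. ∎

### A.2 Regular parameters

For a box $C$ with center $c$, let $\theta^t=(k+tc,\ s-t\mathbf 1)$. Passing from $\theta$ to $\theta^t$ adds $t(x_\alpha-c_\alpha)$ to $F_\alpha$. Outward measures off $C$ thus stay outward as $t$ rises, so $Z(C,\theta^t)$ is nondecreasing in $t$.

Call $\theta$ *regular* if every rational box $C$ with $\Phi(C)>0$ satisfies the following two conditions.

- **(a)** The map $\varphi$ is differentiable at $Z(C,\theta)$, and no endpoint of this box is $0$ or $1$.
- **(b)** The map $t\mapsto Z(C,\theta^t)$ has a finite right derivative $\xi$ at $t=0$.

If $\Phi(C)>0$, then Lemma 2 shows that $Z(t)=Z(C,\theta^t)$ satisfies, for small $t\ge0$,
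$$\Phi_\alpha(Z(t))+t\,(Z_\alpha(t)-c_\alpha)=0\quad\text{for all }\alpha.\tag{5}$$
Here and below, $\Phi$ and $F$ refer to the parameter $\theta$.

**Lemma 3.** *Almost every $\theta$ is regular. So is every $\theta$ that satisfies the hypotheses of Proposition 1.*

*Proof.* By (2), a tight box determines $\theta$:
$$s_i=\frac{\varphi_{(i,+)}(Z)+\varphi_{(i,-)}(Z)}{Z_{(i,+)}+Z_{(i,-)}},\qquad k_i=\varphi_{(i,+)}(Z)-s_iZ_{(i,+)}.$$
This is a locally Lipschitz map from an open subset of $\mathbb R^{2n}$ to $\mathbb R^{2n}$, so it sends null sets to null sets. The boxes that violate (a) form a null set, by Rademacher's theorem. By Lemma 2, condition (a) therefore fails only for a null set of $\theta$.

For fixed $C$, the Borel function $Z(C,\cdot)$ is monotone along each line in the direction $(c,-\mathbf 1)$. Monotone functions are differentiable almost everywhere. By Fubini's theorem, (b) holds for almost every $\theta$. Since there are countably many rational boxes, the first claim follows.

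Under the hypotheses of Proposition 1, condition (a) follows from Lemma 2. As $t\downarrow0$, the boxes $Z(t)$ decrease to a box that is tight by (5), and this box must be $Z(0)$. Expanding (5) at $Z(0)$ and inverting the Jacobian gives (b). ∎

For the rest of the proof of Theorem 1, fix a regular $\theta$ and a full-support prior $\mu_0$. Let
$$\mathcal E=\Big\{x:\int F(x,\omega)\,d\mu_0(\omega)=0\Big\}.$$
This set is compact. It is nonempty by Brouwer's theorem, applied to the bounded map with coordinates $(\int f_i([x],\omega)\,d\mu_0-k_i)/s_i$. For the same reason, $F(\cdot,\omega)$ has a zero for every $\omega$.

A *seed* is a rational box $C$ that meets $\mathcal E$ and admits states $\omega_\alpha$ with $F_\alpha(\cdot,\omega_\alpha)>0$ on $C$ for every $\alpha$. Each seed satisfies $\Phi(C)>0$. At a point of $\mathcal E$, each $F_i$ takes both signs as the state varies, by Assumption 2 and full support. The interiors of the seeds therefore cover $\mathcal E$.

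**Lemma 4.** *The box $Z=Z(C,\theta)$ is the same for all seeds $C$. It contains the action support of every measure with $\mathbb E[F_i\mid x_i]=0$ for all $i$.*

*Proof.* Fix a seed $C$ and let $Z=Z(C,\theta)$. A measure as in the statement is outward off $C$ at $\theta^t$ for all small $t>0$. By (b), its action support lies in $Z$. In particular, $\mathcal E\subset Z$.

Let $C'$ be another seed, and take $x\in C'\cap\mathcal E$. Suppose that $C'_\alpha\ge Z_\alpha$ for some $\alpha$. Raising $x_\alpha$ to $Z_\alpha$ gives a point of $C'$ on the face $\alpha$ of $Z$. Then $\Phi_\alpha(Z)>0$, contrary to tightness. Hence $C'$ lies in the interior of $Z$, and Lemma 1 gives $Z(C',\theta)\subset Z$. Exchanging the two seeds gives equality. ∎

From now on $Z$ denotes this box, $J=D\Phi(Z)$, and $\xi$ is the derivative in (b) for one fixed seed.

**Lemma 5.** *The off-diagonal entries of $J$ are nonnegative, $\xi>0$, and $J\xi<0$. Moreover, $J^{\top}w=-\mathbf 1$ for some $w>0$.*

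*Proof.* The first claim follows from the monotonicity of $\varphi$. Differentiating (5) gives $(J\xi)_\alpha=-(Z_\alpha-c_\alpha)<0$. We have $\xi\ge0$, and $\xi_\alpha=0$ would imply $(J\xi)_\alpha\ge0$. So $\xi>0$.

For large $m$, the matrix $I+J/m$ is nonnegative and maps $\xi$ strictly below itself. Its spectral radius is thus less than one, and
$$-J^{-1}=\frac1m\sum_{j\ge0}(I+J/m)^j\ge\frac1m I$$
entrywise. Take $w=-(J^{\top})^{-1}\mathbf 1$. ∎

### A.3 Multipliers on the box

By scaling, it suffices to consider $1$-Lipschitz objectives with $0\le v\le\bar v:=\operatorname{diam}(A\times\Omega)$.

For a bounded function $q_i$ on an interval, let $\underline q_i\le q_i\le\overline q_i$ be its lower and upper semicontinuous envelopes. Call $q$ *reduced* if the positive and negative parts of every $q_i$ are lower semicontinuous. A reduced $q$ is Borel.

**Lemma 6.** *Suppose that $q$ is bounded and $p\ge v+q\cdot F$ on $X\times\Omega$, where $X$ is a box. The inequality persists when each $q_i(x_i)$ is replaced by any point of $[\underline q_i(x_i),\overline q_i(x_i)]$. Choosing the point nearest to zero yields reduced multipliers.*

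*Proof.* For the endpoints of these intervals, take limits in each coordinate $x_i$ and use the continuity of $v$ and $F$. Intermediate values follow by linearity. The point nearest to zero has positive part $\max(\underline q_i,0)$ and negative part $\max(-\overline q_i,0)$, and both are lower semicontinuous. ∎

**Lemma 7.** *For every $N>0$, $\mu$, and $v$, there exist $\pi\in\Delta(Z\times\Omega)$ with $\pi_\Omega=\mu$, a reduced $q$ with $|q_i|\le N$, and a $(1+nN\Lambda)$-Lipschitz $p$, such that the following hold with $g_i(x_i)=\mathbb E_\pi[F_i\mid x_i]$:*

1. *$p\ge v+q\cdot F$ on $Z\times\Omega$, with equality $\pi$-almost surely;*
2. *$q_ig_i=-N|g_i|$ almost surely;*
3. *$p\ge0$ and $\int p\,d\mu\le\bar v$.*

*Proof.* Apply the minimax theorem to $\int(v+q\cdot F)\,d\pi$. Here $\pi$ ranges over the compact convex set of measures on $Z\times\Omega$ with state marginal $\mu$, and $q$ ranges over continuous multipliers with $|q_i|\le N$. We obtain
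$$\max_\pi\Big\{\int v\,d\pi-N\sum_i\mathbb E_\pi|g_i|\Big\}=\inf_q\int p_q\,d\mu,\qquad p_q(\omega):=\max_{x\in Z}\,(v+q\cdot F)(x,\omega).$$
Let $\pi$ attain the maximum. The functions $p_q$ are uniformly bounded and $(1+nN\Lambda)$-Lipschitz. Along some minimizing sequence they therefore converge uniformly to a function $p$.

By Tychonoff's theorem, the corresponding multipliers have a pointwise cluster point $q$, and it satisfies $p\ge v+q\cdot F$. Reduce $q$ using Lemma 6. Then
$$\int p\,d\mu\ge\int(v+q\cdot F)\,d\pi\ge\int v\,d\pi-N\sum_i\mathbb E_\pi|g_i|=\int p\,d\mu .$$
Equality throughout gives properties 1 and 2, as well as $\int p\,d\mu\le\bar v$. Finally, a zero of $F(\cdot,\omega)$ lies in $Z$ by Lemma 4, so $p(\omega)\ge0$. ∎

The next lemma is the central step.

**Lemma 8.** *There exist $N_0$ and a neighborhood $U$ of $\mu_0$ such that, for $N=N_0$, all $\mu\in U$, and all $v$, every triple as in Lemma 7 has $g_i=0$ almost surely for all $i$.*

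*Proof.* Suppose not. Then for each integer $N$ there are $\mu^N$, $v^N$, and a triple $(\pi^N,q^N,p^N)$ with $g^N\ne0$, where $\mu^N\to\mu_0$. Put
$$Q^N_\alpha=\frac1N\operatorname*{ess\,sup}_{\pi^N}\,(q^N_\alpha)^+ .$$
Property 2 gives $\max_\alpha Q_\alpha^N=1$. Along a subsequence, $Q^N\to Q$, where $Q\ge0$ and $Q\ne0$. We will show that $J^{\top}Q\ge0$. By Lemma 5, this gives the contradiction
$$0\le\xi\cdot J^{\top}Q=Q\cdot J\xi<0.$$

Below, $N$ is large and constants do not depend on $N$. We pass to subsequences freely and often omit the superscript $N$.

*Step 1: eliminating the price.* Given $\delta>0$, cover $\Omega$ by finitely many nonempty open sets of diameter at most $\delta/\Lambda$. Their $\mu^N$-measures are bounded away from zero. By property 3, each contains a state at which $p$ is at most a constant $M_\delta$. Property 1 and $v\ge0$ then imply
$$q(x)\cdot F(x,\omega)\le M_\delta+\delta|q(x)|\quad\text{on }Z\times\Omega.\tag{6}$$

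*Step 2: a profile with bounded multipliers.* Let $\bar F^N(x)=\int F(x,\omega)\,d\mu^N$. These functions converge uniformly on $Z$ to $\int F\,d\mu_0$. On the face $\alpha$ of $Z$, the function $F_\alpha$ is nonpositive and is not constant in $\omega$. Its $\mu_0$-mean there is therefore negative.

Fix finitely many seeds whose interiors cover $\mathcal E$. By compactness, there is $\varepsilon>0$ such that, for large $N$:

- $\bar F^N_\alpha<-\varepsilon$ on the face $\alpha$ of $Z$, for every $\alpha$;
- every $x\in Z$ with $\max_i|\bar F_i^N(x)|\le\varepsilon$ lies in one of these seeds.

Let $S_i(x_i)=\{\operatorname{sgn}q_i(x_i)\}$ if $q_i(x_i)\ne0$, and let $S_i(x_i)=[-1,1]$ otherwise. Since $q$ is reduced, $S=\prod_iS_i$ has a closed graph. Let $\Pi$ be the coordinatewise projection onto $Z$. By Kakutani's theorem, the correspondence
$$x\mapsto\Pi\big(x+\bar F^N(x)-\varepsilon S(x)\big)$$
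has a fixed point $\hat x\in Z$. By the first property of $\varepsilon$, the point $\hat x$ is interior, so $\bar F^N(\hat x)\in\varepsilon S(\hat x)$. By the second, $\hat x$ lies in a seed $C$, which we may take to be independent of $N$.

Integrating property 1 at $\hat x$ against $\mu^N$ gives
$$\varepsilon|q(\hat x)|=q(\hat x)\cdot\bar F^N(\hat x)\le\bar v .$$
Let $\alpha=(i,\tau)$ and $x_\alpha\le C_\alpha$. By monotonicity and the definition of a seed, $F_\alpha(x_i,\hat x_{-i},\omega_\alpha)\ge\kappa_0$ for a constant $\kappa_0>0$. Applying (6) at this point with $\delta=\kappa_0/2$ yields a constant $M$ such that
$$q_\alpha(x_i)\le M\quad\text{for all }\alpha=(i,\tau)\text{ and }x_i\in Z^i\text{ with }x_\alpha\le C_\alpha.\tag{7}$$

*Step 3: spreading the bound.* We claim that, for each $\alpha=(i,\tau)$ and $b<Z_\alpha$,
$$\limsup_N\ \sup\{q^N_\alpha(x_i):\ x_i\in Z^i,\ x_\alpha\le b\}<\infty.\tag{8}$$
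We may assume $b>C_\alpha$. By Lemma 4, $Z=Z(C,\theta)$. So some measure $\sigma$ on $Z\times\Omega$, outward off $C$ with constant $\kappa$, gives positive mass to $\{x_\alpha>b\}$.

Consider any player $j$. On $C^j$, inequality (7) gives $|q_j|\le M$. If instead $x_\beta>C_\beta$ for one of her faces $\beta$, then (7) for the opposite face gives $q_\beta\ge-M$, while $\mathbb E_\sigma[F_\beta\mid x_j]\ge\kappa$. In both cases,
$$q_j(x_j)\,\mathbb E_\sigma[F_j\mid x_j]\ge\kappa|q_j(x_j)|-M'$$
for a constant $M'$. Integrating (6) against $\sigma$ with $\delta=\kappa/2$ shows that $\int|q|\,d\sigma$ is bounded.

Let $\nu$ be the law of $(x_{-i},\omega)$ under $\sigma$ conditional on $\{x_\alpha>b\}$. Take $x_i$ with $x_\alpha\le b$ and $q_\alpha(x_i)>0$. Integrate (6) at $(x_i,\cdot)$ against $\nu$, again with $\delta=\kappa/2$, and use (4) with $b$ in place of $B_\alpha$. This gives
$$\tfrac\kappa2\,q_\alpha(x_i)\le M_{\kappa/2}+M''\sum_{j\ne i}\int|q_j|\,d\nu .$$
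The right side is bounded, which proves (8).

*Step 4: a first-order inequality.* Fix $\beta=(i,\tau)$. If $Q_\beta=0$, then $(J^{\top}Q)_\beta\ge0$ by the signs of the off-diagonal entries. So assume $Q_\beta>0$, and write $\partial_\beta=\tau\partial_i$.

Choose recommendations $x_i^N$ with $q_\beta(x_i^N)/N\to Q_\beta$. We choose them outside a null set, so that property 2 holds at $x_i^N$ and so that, almost surely conditional on $x_i^N$, equality holds in property 1 and $q_\alpha\le NQ^N_\alpha$ for all $\alpha$. By (8), $x^N_\beta\to Z_\beta$. By (a), $x_i^N\notin\{0,1\}$ for large $N$.

Fix such an $N$, and let $\mathbb E$ denote expectation conditional on $x_i^N$. Move the recommendation inward to $x_i'=x_i^N-\tau t$, where $t>0$ is small. Write $F'$ for $F$ evaluated at $(x_i',x_{-i},\omega)$. Subtract the equality in property 1 at $x_i^N$ from the inequality at $x_i'$:
$$q_i(x_i')\,\mathbb EF_i'-q_i(x_i^N)\,\mathbb EF_i+\sum_{j\ne i}\mathbb E\big[q_j(F_j'-F_j)\big]\le t .$$
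Property 2 gives $q_i(x_i^N)\,\mathbb EF_i\le q_i(x_i')\,\mathbb EF_i$. Therefore
$$q_\beta(x_i')\,\mathbb E[F_\beta'-F_\beta]+\sum_{j\ne i}\mathbb E\big[q_j(F'_j-F_j)\big]\le t .$$
Here $F'_\beta>F_\beta$. Also $\liminf_{t\downarrow0}q_\beta(x_i')\ge q_\beta(x_i^N)$, because $q$ is reduced and $q_\beta(x_i^N)>0$. Dividing by $t$ and letting $t\downarrow0$ yields
$$\mathbb E[q\cdot\partial_\beta F]\ge-1.$$
Hence there is a point $(x^N,\omega^N)\in Z\times\Omega$, with $i$th coordinate $x_i^N$, at which
$$q\cdot\partial_\beta F\ge-1,\qquad q\cdot F=p-v\ge-\bar v,\qquad q_\alpha\le NQ_\alpha^N\ \text{ for all }\alpha .$$

*Step 5: passing to the limit.* Let $(x^N,\omega^N,q(x^N)/N)\to(x,\omega,y)$. Then $x_\beta=Z_\beta$, $y_\beta=Q_\beta$, and $y_\alpha\le Q_\alpha$ for all $\alpha$. By (a), $\partial_\beta F$ is continuous at $(x,\omega)$. With $\mathcal I=\{\alpha:y_\alpha>0\}$, we obtain
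$$\sum_{\alpha\in\mathcal I}y_\alpha\,\partial_\beta F_\alpha(x,\omega)\ge0,\qquad\sum_{\alpha\in\mathcal I}y_\alpha F_\alpha(x,\omega)\ge0.\tag{9}$$

For $\alpha\in\mathcal I$, the bound (8) forces $x_\alpha=Z_\alpha$, so $F_\alpha(x,\omega)\le\Phi_\alpha(Z)=0$. The second inequality in (9) then gives $F_\alpha(x,\omega)=0$. Thus $(x,\omega)$ attains the maximum in (2) for every $\alpha\in\mathcal I$.

Change $x_\beta$ and $Z_\beta$ by the same small amount, of either sign. The new point lies on the face $\alpha$ of the new box. So $\Phi_\alpha\ge F_\alpha$ along this change, with equality at the start. Both sides are differentiable, and hence $\partial_\beta F_\alpha(x,\omega)=J_{\alpha\beta}$.

The first inequality in (9) now gives
$$0\le\sum_{\alpha\in\mathcal I}y_\alpha J_{\alpha\beta}\le\sum_\alpha Q_\alpha J_{\alpha\beta},$$
where the last step uses $y_\beta=Q_\beta$ and $J_{\alpha\beta}\ge0$ for $\alpha\ne\beta$. Therefore $J^{\top}Q\ge0$, as required. ∎

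### A.4 A barrier outside the box

Fix a box $X$ that contains $A$ and $Z$ in its interior. Take it so large that $F_\alpha<0$ on its face $\alpha$, for every $\alpha$.

**Lemma 9.** *There are bounded Borel functions $r_i$ on $X^i$ such that*
$$r(x)\cdot F(x,\omega)\le-\operatorname{dist}(x,Z)\quad\text{on }X\times\Omega.$$

*Proof.* For a box $B$, let $\eta^B_\alpha(x)=(x_\alpha-B_\alpha)^+$. If $x_\alpha\ge B_\alpha$, then $x$ lies on the face $\alpha$ of the box $B+\eta^B(x)$, so
$$F_\alpha(x,\omega)\le\Phi_\alpha\big(B+\eta^B(x)\big).\tag{10}$$
Also, if $\eta\ge0$ vanishes outside a set of faces $\mathcal I$, then $(J\eta)_\alpha\ge0$ for $\alpha\notin\mathcal I$. Lemma 5 then gives
$$\sum_{\alpha\in\mathcal I}w_\alpha(J\eta)_\alpha\le w\cdot J\eta=-|\eta|.\tag{11}$$

*Near $Z$.* Let $r_i^0(x_i)=2\tau w_\alpha$ if $x_\alpha>Z_\alpha$ for $\alpha=(i,\tau)$, and let $r_i^0=0$ on $Z^i$. By (10) and (11),
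$$r^0\cdot F\le-2|\eta^Z|+o(|\eta^Z|).$$
Since $|\eta^Z(x)|=\operatorname{dist}(x,Z)$, the function $r^0$ satisfies the required inequality on a neighborhood of $Z$.

*Away from $Z$.* Let $C$ be the seed that defines $\xi$, and put $B=Z+t\xi$. For small $t>0$, the box $B$ lies in the neighborhood just found. It also lies in the interior of
$$Z(C,\theta^{2t})=Z+2t\xi+o(t).$$

Let $Y$ be the compact set of triples $(x,\omega,\mathcal I)$ such that $x\in X$, the set of faces $\mathcal I$ is nonempty, $x_\alpha\ge B_\alpha$ for $\alpha\in\mathcal I$, and $x_\alpha\le B_\alpha$ for $\alpha\notin\mathcal I$. We claim that, for small $t$, there are continuous functions $h_\alpha\ge0$ of one variable with
$$\sum_{\alpha\in\mathcal I}h_\alpha(x_\alpha)F_\alpha(x,\omega)<0\quad\text{on }Y.\tag{12}$$

Otherwise, the convex cone of such sums can be separated from the strictly negative continuous functions on $Y$. This gives $\sigma\in\Delta(Y)$ with
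$$\int\mathbf 1\{\alpha\in\mathcal I\}\,h(x_\alpha)F_\alpha\,d\sigma\ge0\quad\text{for all }\alpha\text{ and all continuous }h\ge0.\tag{13}$$
In particular, $\mathbb E_\sigma[F_\alpha\mid x_\alpha]\ge0$ on $\{x_\alpha>B_\alpha\}$. The $(x,\omega)$-marginal of $\sigma$ is therefore outward off $B$ at the parameter $\theta^{2t}$. By Lemma 1, its action support lies in $Z(C,\theta^{2t})$, where $\eta^B=O(t)$.

Now (10) and (11) give, $\sigma$-almost surely,
$$\sum_{\alpha\in\mathcal I}w_\alpha F_\alpha\le\sum_{\alpha\in\mathcal I}w_\alpha\big(J(t\xi+\eta^B)\big)_\alpha+o(t)\le t\max_\alpha w_\alpha(J\xi)_\alpha+o(t).$$
The error term is uniform, so the right side is negative for small $t$. This contradicts (13) and proves (12).

Let $r_i^1(x_i)=\tau h_\alpha(x_\alpha)$ if $x_\alpha>B_\alpha$ for $\alpha=(i,\tau)$, and let $r_i^1=0$ on $B^i$. Then $r^1\cdot F$ vanishes on $B\times\Omega$. By (12) and compactness, it is below a negative constant on $(X\setminus B)\times\Omega$. Take $r=r^0+Mr^1$ with $M$ large. ∎

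### A.5 Completion of the proof of Theorem 1

Take $N_0$ and $U$ from Lemma 8. For $\mu\in U$ and a normalized $v$, let $(\pi,q,p)$ be given by Lemma 7 with $N=N_0$. Then $g=0$, so $\int p\,d\mu=\int v\,d\pi$.

*The primal solution.* Since $g=0$, we have $\mathbb E_\pi[F_i([x],\omega)\mid x_i]=s_i(x_i-[x]_i)$, which belongs to $\mathcal N([x]_i)$. The law of $([x],\omega)$ therefore lies in $\mathrm{BCE}(\mu)$, and its value is $\int p\,d\mu$.

*The dual solution.* On $X$, define
$$\tilde q(x)=q(\Pi x)+(1+nN_0\Lambda)\,r(x).$$
Each $\tilde q_i$ depends only on $x_i$, and its bound depends on neither $\mu$ nor $v$. Moving from $\Pi x$ to $x$ raises $v+q(\Pi x)\cdot F$ by at most $(1+nN_0\Lambda)\operatorname{dist}(x,Z)$. By Lemma 9, $p\ge v+\tilde q\cdot F$ on $X\times\Omega$. Reduce $\tilde q$ using Lemma 6.

It remains to arrange the signs at the corners. Suppose that $\tilde q_i(1)<0$. The sets $\{\tilde q_i>0\}$ and $\{\tilde q_i<0\}$ are relatively open. So on $X^i\cap[1,\infty)$, the function $\tilde q_i$ either has a zero or is negative throughout. In both cases there is $x_i\ge1$ such that $\tilde q_i(x_i)F_i(x,\omega)\ge0$ for all $x_{-i}$ and $\omega$: take the zero in the first case, and the upper endpoint of $X^i$ in the second.

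The functions $v$ and $F_j$, for $j\ne i$, take the same values at this $x_i$ as at $1$. We may therefore reset $\tilde q_i(1)=0$ and keep the dual inequality. The multipliers remain reduced. Treat the corner $0$ symmetrically, and treat the players one at a time.

Restricting $\tilde q$ to $A$ gives a feasible pair for (D) whose value equals that of the outcome above. By weak duality, both are optimal. Every regular $\theta$ thus has property (S), and Lemma 3 completes the proof. ∎

### A.6 Proof of Theorem 3

Let $(p,q)$ solve (D). Let $\mathcal Y$ be the set of Borel multipliers $y$ with $\underline q_i\le y_i\le\overline q_i$ on $(0,1)$ and $y_i=q_i$ on $\{0,1\}$. By Lemma 6, $(p,y)$ solves (D) for each $y\in\mathcal Y$. Modulo null sets, $\mathcal Y$ is a nonempty, convex, weakly compact subset of $\prod_iL^2(\pi_i)$, where $\pi_i$ is the law of $a_i$.

Fix $y\in\mathcal Y$. For $a_i\in(0,1)$, put
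$$G(b)=\mathbb E_\pi[F_i(b,a_{-i},\omega)\mid a_i],\qquad H(b)=\mathbb E_\pi\Big[\Big(v+\sum_{j\ne i}y_jF_j\Big)(b,a_{-i},\omega)\,\Big|\,a_i\Big].$$
Define $(Ty)_i(a_i)=-H'(a_i)/G'(a_i)$ on $(0,1)$, and $(Ty)_i=q_i$ on $\{0,1\}$. Since $G'\le-s_i$, the map $T$ is affine and continuous in $L^2$.

For almost every interior $a_i$, we have $G(a_i)=0$. Corollary 1 and Lemma 6 also give
$$H(b)+q_i(b)G(b)\le H(a_i)\quad\text{for all }b.$$
Letting $b\uparrow a_i$ yields $\underline q_i(a_i)\le(Ty)_i(a_i)$. Letting $b\downarrow a_i$ yields $(Ty)_i(a_i)\le\overline q_i(a_i)$.

So $T$ maps $\mathcal Y$ into itself, and it has a fixed point by the Markov–Kakutani theorem. The fixed point satisfies (3). ∎

### A.7 Proof of Theorem 4

For bounded multipliers $q$, let
$$\Gamma(q)=\{(a,y)\in A\times\mathbb R^n:\ \underline q_i(a_i)\le y_i\le\overline q_i(a_i)\text{ for all }i\}.$$
Let $\mathcal G_K$ be the closure, in the Hausdorff distance, of $\{\Gamma(q):\ |q_i|\le K\text{ for all }i\}$. This family is compact.

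We first bound its size. Divide $[0,1]$ into $O(1/\gamma)$ closed intervals of length at most $\gamma$. Over each of them, the intervals $[\underline q_i(a_i),\overline q_i(a_i)]$ fill out a single interval, because they form an upper hemicontinuous correspondence with connected values. Rounding the endpoints to multiples of $\gamma$ shows that $\mathcal G_K$ has an $O(\gamma)$-net of compact subsets of $A\times\mathbb R^n$, with cardinality
$$\exp O\big(\gamma^{-1}\log(1/\gamma)\big).\tag{14}$$

Let $T(v,\Gamma,\eta)$ be the set of states at which $v(a,\omega)+y\cdot F(a,\omega)$ has two maximizers on $\Gamma$ whose actions differ by at least $\eta$ in some coordinate. This condition is closed in $(v,\Gamma,\omega)$. The volume of $T$ is thus upper semicontinuous in $(v,\Gamma)$, and the set
$$\mathcal V_{K,\eta}=\{v:\ \operatorname{vol}T(v,\Gamma,\eta)<\eta\text{ for all }\Gamma\in\mathcal G_K\}$$
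is open in $C^\ell$.

*Density of $\mathcal V_{K,\eta}$.* Fix $v$. Choose a smooth function $\psi$, with compact support in $(0,1)^d$, that equals one on a set of volume at least $1-\eta/4$. Divide $[0,1]^d$ into cubes of side $\delta$ with lower corners $\omega_m$. Let the vectors $\zeta_m$ be independent and uniform on $[0,1]^n$. Put $\varepsilon=\delta^{\ell+1/4}$ and
$$v'(a,\omega)=v(a,\omega)+\varepsilon\sum_m\psi\Big(\frac{\omega-\omega_m}{\delta}\Big)\,\zeta_m\cdot a .$$
Then $\|v'-v\|_{C^\ell}=O(\delta^{1/4})$. Call a state *inner* if its bump equals one.

Take the net above with $\gamma=\delta^{\ell+1/2}$. Suppose that $\omega\in T(v',\Gamma,\eta)$, and let $\Gamma'$ be the net element nearest to $\Gamma$. Then $\omega$ is a *near tie* for $\Gamma'$: two points of $\Gamma'$, whose actions differ by at least $\eta/2$ in some coordinate, come within $M\gamma$ of the maximum over $\Gamma'$. The constant $M$ does not depend on $\delta$ or on the $\zeta_m$. Let $\lambda=M\gamma/\varepsilon=M\delta^{1/4}$.

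Fix $\Gamma'$ and an inner state $\omega$ in cube $m$. The function
$$H(\zeta)=\max_{(a,y)\in\Gamma'}\big\{\varepsilon^{-1}\big(v(a,\omega)+y\cdot F(a,\omega)\big)+\zeta\cdot a\big\}$$
is convex, with slopes in $[0,1]$ in each coordinate. Let $\mathbf e_i$ be the $i$th unit vector. The second difference
$$H(\zeta_m+t\mathbf e_i)+H(\zeta_m-t\mathbf e_i)-2H(\zeta_m)$$
is nonnegative and has expectation at most $t^2$. A near tie in coordinate $i$ makes it at least $t\eta/2-2\lambda$. With $t=8\lambda/\eta$, Markov's inequality bounds the probability of a near tie at $\omega$ by $32n\lambda/\eta^2$, which tends to zero with $\delta$.

The volume of the inner near ties for $\Gamma'$ thus has mean $o(1)$. It is a sum of $\delta^{-d}$ independent random variables with values in $[0,\delta^d]$. By Hoeffding's inequality, for small $\delta$ it exceeds $\eta/2$ with probability at most $\exp(-\eta^2\delta^{-d}/8)$.

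Since $\ell+\frac12<d$, the product of this probability and (14) tends to zero. Some realization therefore works for every element of the net. For that realization, $\operatorname{vol}T(v',\Gamma,\eta)\le\eta/2+\eta/4$ for all $\Gamma\in\mathcal G_K$. So $v'\in\mathcal V_{K,\eta}$, which proves density.

*Conclusion.* By Baire's theorem, the intersection of the sets $\mathcal V_{K,1/j}$ over all positive integers $K$ and $j$ is a dense $G_\delta$. Take $v$ in this set and a prior as in the theorem, and let $(p,q)$ solve (D). The sets $T(v,\Gamma(q),1/j)$ increase with $j$ and have volume below $1/j$, so their union is null. Thus, for almost every $\omega$, all maximizers of $v+y\cdot F$ on $\Gamma(q)$ share one action profile $\chi(\omega)$. The measurable maximum theorem makes $\chi$ measurable.

By Lemma 6 and Corollary 1, under any optimal outcome the point $(a,q(a))$ is almost surely such a maximizer. Every optimal outcome is therefore the law of $(\chi(\omega),\omega)$. ∎
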